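\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Analysis of Fast Quantized\\ Johnson--Lindenstrauss Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One-bit sketches let a language model store its attention keys compactly and
still estimate their inner products with a query. Korakitis and Nakos recently
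gave two such sketches that are unbiased and can be applied in $O(d\log d)$
time: D-FQJL, which uses a Gaussian dither, and P-FQJL, which uses a random
permutation. They prove the two distortion theorems by separate arguments.

We derive both theorems, with no loss in constants or parameter ranges, from
one tail bound that involves only the largest eigenvalue of a covariance
matrix. The proof is short and self-contained. It needs no Lipschitz
concentration, truncation, matrix concentration, or Gaussian regression. It
also shows that D-FQJL keeps its guarantee when the dither is removed.
\end{abstract}

\section{Introduction}

Vector quantization replaces a high-dimensional vector by a few bits from
which inner products can still be estimated. It is used in vector databases
and in transformer inference, where the Key-Value (KV) cache grows with the
context. The Quantized Johnson--Lindenstrauss (QJL) transform~\cite{qjl}
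stores the signs of $m$ Gaussian measurements of a key and correlates them
with the unquantized measurements of a query. Its analysis is easy because the
measurements are independent, but computing them takes $O(md)$ time.

Korakitis and Nakos~\cite{kn} reduce the time to $O(d\log d)$ by using
Hadamard transforms and a single Gaussian diagonal. The measurements are then
dependent, and the estimator is a discontinuous function of them. For their
dithered estimator, D-FQJL, they split the error into a dither term and a
smoothed term, bound the energy of the query sketch, truncate the smoothed
term to make it Lipschitz, and correct for the truncation. For their
permutation-based estimator, P-FQJL, they use a matrix Bernstein
inequality~\cite{mackey} to bring three covariance blocks within $\varepsilon$
of their ideal values, perform a Gaussian regression, and bound three error
terms. We know of no other proofs of these two theorems.

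\paragraph{Our contributions.}
We prove both theorems by one argument, which does not ask the measurements to
be nearly independent. If their joint covariance is at most $p$ times the
identity, they obey the Chernoff bound of $m/p$ independent measurements. This
is proved by checking the sign of one derivative, and the discontinuity of the
quantizer costs nothing. It then remains to bound the number $p$ from above.
For D-FQJL, the bound $p=O(\log(d/\delta))$ is immediate from Hadamard
spreading. For P-FQJL, a crude bound suffices, and we get it by swapping two
entries of the permutation.

The result for D-FQJL is stronger than that of~\cite{kn}. There the required
sketch size grows like $\sigma^{-2}$ as the dither level $\sigma$ tends to
zero. Our bound has no such factor, and it is best at $\sigma=0$.

The complete proofs are in Appendix~\ref{app:proofs}. They rely only on the
four textbook facts in Appendix~\ref{app:toolkit}.

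\subsection{Related Work}

\paragraph{Fast transforms and one-bit sketches.}
Spreading a vector by a randomized Hadamard transform goes back to Ailon and
Chazelle~\cite{ac}, and the transform with a permutation appears
in~\cite{dks,fastfood}. Cherapanamjeri and Nelson~\cite{cn} study averages of
Lipschitz functions of Gaussian--Hadamard measurements. Signs of Gaussian
circulant measurements are analyzed in~\cite{ds,oymak}, for estimators that
quantize both vectors. Smola~\cite{smola} treats the asymmetric estimator for
a sparse Gaussian sketch. Its rows are conditionally independent but the
estimator is biased, and that work does not cover the transforms
of~\cite{kn}.

\paragraph{Inequalities for correlated Gaussians.}
Inequality~\eqref{eq:decouple} below is a special case of the Brascamp--Lieb
inequality~\cite{bl}, in the covariance form given by Chen, Dafnis and
Paouris~\cite[Theorem~1(i)]{cdp}. We prove the case we need in full, by the
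heat-flow method of~\cite{cll,bcct}, a version of which is also used
in~\cite{cdp}. Neither the inequality nor the method is new. Our contribution
is the observation that they reduce both theorems of~\cite{kn} to a rough
upper bound on one eigenvalue.

\paragraph{Concentration for random permutations.}
Swapping two entries is a standard device in Stein's method~\cite{chatterjee}.
The tail recursion~\eqref{eq:recursion} is the one that Arratia and
Baxendale~\cite{ab} use for bounded size-bias couplings, following Ghosh and
Goldstein~\cite{gg}. We derive it directly.

\section{Preliminaries}

\subsection{Notation}

We keep the notation of~\cite{kn}. The dimension $d$ is a power of two,
$1\le m\le d$, and $H\in\{\pm1/\sqrt d\}^{d\times d}$ is the orthogonal
Hadamard matrix. The matrix $S_I$ selects the coordinates in a set
$I\subseteq[d]$ of size $m$. The diagonal matrix $D_\pm$ carries independent
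uniform signs, and $D_g:=\operatorname{diag}(g)$ with
$g\sim\mathcal N(0,I_d)$. The dither is $\xi\sim\mathcal N(0,I_m)$. A
permutation $\tau$ of $[d]$ acts by $(\Pi x)_j=x_{\tau(j)}$. All sources of
randomness are independent. Our results hold for every fixed $I$, and hence
for the uniformly random $I$ of~\cite{kn}.

The function $\sgn$ acts entrywise, with $\sgn(0)=1$. We write $\Phi$ for the
standard normal distribution function and $\preceq$ for the positive
semidefinite order. Logarithms are natural.

\subsection{Attention Mechanism}

Given a query $q$ and cached keys $k_1,\dots,k_n\in\R^d$, the logits are
$z_j:=\ip{q}{k_j}/\sqrt d$ and the attention scores are
$\operatorname{score}_j:=e^{z_j}/\sum_{i=1}^n e^{z_i}$. We write
$\widehat{\operatorname{score}}_j$ for the scores computed from estimated
inner products.

\section{Fast Quantized Johnson--Lindenstrauss Transforms}

We first give a tail bound common to the two estimators, and then specialize
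it to each.

\subsection{A Shared Tail Bound}
\label{sec:shared}

\begin{definition}[The estimators of~\cite{kn}]
For $q,k\in\R^d$ with $k\ne0$, a permutation matrix $\Pi$, and $\sigma\ge0$,
let $T:=S_I\sqrt d\,HD_g\Pi HD_\pm$ and
\[
  \hat e(q,k):=\frac{\sqrt{\pi(1+\sigma^2)/2}}{m}\,\norm{k}_2\,
  \bigl\langle Tq,\ \sgn(Tk+\sigma\norm{k}_2\,\xi)\bigr\rangle .
\]
The D-FQJL estimator $\hat e_\sigma$ is the case $\Pi=I_d$. The P-FQJL
estimator $\hat e_\Pi$ is the case where $\sigma=0$ and $\Pi$ is uniformly
random.
\end{definition}

The estimator is exact for $q=0$ and positively homogeneous in each argument,
so in the analysis we take $\norm q_2=\norm k_2=1$. The hypotheses of both
theorems force $d\ge2$. We may therefore fix a unit vector $u\perp k$ such
that
\[
  q=\rho k+\sqrt{1-\rho^2}\,u,\qquad \rho:=\ip qk .
\]
Write $\widetilde x:=HD_\pm x$, and let $h_1,\dots,h_d\in\{\pm1\}^m$ be the
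columns of $S_I\sqrt d\,H$. Then
\begin{equation}
\label{eq:columns}
  Tx=\sum_{j=1}^d g_j\,\widetilde x_{\tau(j)}\,h_j,
  \qquad
  \sum_{j=1}^d h_jh_j^\top=dI_m .
\end{equation}
The matrix that controls the error is
\begin{equation}
\label{eq:M}
  M:=\sum_{j=1}^d w_{\tau(j)}\,h_jh_j^\top,
  \qquad\text{where}\quad
  w_j:=\widetilde k_j^{\,2}+\widetilde u_j^{\,2},
  \quad \sum_{j=1}^d w_j=2 .
\end{equation}
It is the sum of the covariance matrices, over $g$, of $Tk$ and $Tu$.

\begin{proposition}[Shared tail bound]
\label{prop:tail}
For unit vectors $q,k$, all $\sigma\ge0$ and $\varepsilon>0$, and every
realization of $(I,D_\pm,\Pi)$,
\[
  \Prob_{g,\xi}\bigl[\abs{\hat e(q,k)-\ip qk}>\varepsilon\bigr]
  \le 2\exp\!\left(-\frac{m\varepsilon^2}{\pi(1+\sigma^2)\op M}\right).
\]
\end{proposition}

The signs $D_\pm$ enter only through the following standard estimate. Both
statements are proved in Appendix~\ref{app:shared}.

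\begin{lemma}[Hadamard spreading]
\label{lem:spread}
Let $0<\delta<1/2$ and $L:=\log(16d/\delta)$. With probability at least
$1-\delta/4$ over $D_\pm$, we have $\max_j w_j\le 4L/d$.
\end{lemma}

\subsection{D-FQJL: The Dithered Estimator}

When every weight is at most $4L/d$, \eqref{eq:columns} and~\eqref{eq:M} give
$M\preceq4L\,I_m$. Together with Proposition~\ref{prop:tail}, this already
proves the first theorem.

\begin{theorem}[D-FQJL distortion, informal]
Let $\sigma\ge0$. If
$m\gtrsim(1+\sigma^2)\,\varepsilon^{-2}\log(d/\delta)\log(1/\delta)$, then
$\hat e_\sigma(q,k)$ is within $\varepsilon\norm q_2\norm k_2$ of $\ip qk$
with probability at least $1-\delta$.
\end{theorem}
\noindent Theorem~\ref{thm:d} gives the constants.

\subsection{P-FQJL: The Permutation-Based Estimator}

The bound $M\preceq4L\,I_m$ allows the heavy weights to fall on those columns
$h_j$ that correlate with one common direction. A random permutation makes
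this unlikely.

\begin{lemma}[Largest eigenvalue after permuting]
\label{lem:perm}
Fix $I$ and $D_\pm$ with $\max_jw_j\le4L/d$. With probability at least
$1-e^{-m}$ over a uniform $\Pi$,
\[
  \op M\le 22+\frac{48Lm^2}{d}.
\]
\end{lemma}

This bound need not be close to the ideal value $2$, or even bounded. However,
Proposition~\ref{prop:tail} asks only that $\op M/m$ be at most of order
$\varepsilon^2/\log(1/\delta)$. The term $22/m$ then gives the lower bound on
$m$ in the second theorem, and the term $48Lm/d$ gives the upper bound.

\begin{theorem}[P-FQJL distortion, informal]
If
\[
  \frac{\log(1/\delta)}{\varepsilon^2}\lesssim m\lesssim
  \frac{\varepsilon^2d}{\log(d/\delta)\log(1/\delta)},
\]
then $\hat e_\Pi(q,k)$ is within $\varepsilon\norm q_2\norm k_2$ of $\ip qk$
with probability at least $1-\delta$.
\end{theorem}
\noindent Appendix~\ref{app:p} proves the lemma and the precise statement,
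Theorem~\ref{thm:p}.

\section{Application: KV-Cache Compression}

Suppose each key is stored as its $m$ signs and its norm, with one transform
$T$ shared by all keys. Inner-product guarantees pass to attention scores
exactly as in~\cite{qjl,kn}; see Appendix~\ref{app:cache}.

\begin{corollary}[Key-cache distortion]
\label{cor:cache}
Let $q,k_1,\dots,k_n$ have norm at most $r$. Let $0<\eta\le1$ with
$\eta\sqrt d<4r^2$, and let $0<\delta<1/2$. Suppose $m$ satisfies the
hypothesis of Theorem~\ref{thm:d} or of Theorem~\ref{thm:p} with
$\varepsilon=\eta\sqrt d/(4r^2)$ and with $\delta/n$ in place of $\delta$.
Then, with probability at least $1-\delta$, the corresponding estimator gives
\[
  \bigl|\widehat{\operatorname{score}}_j-\operatorname{score}_j\bigr|
  \le\eta\operatorname{score}_j\qquad\text{for all }j\in[n].
\]
\end{corollary}

\section{Conclusion}

The errors of both fast quantized transforms are controlled by the same
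eigenvalue. Spreading bounds it by a logarithm, and a random permutation
lowers it to a constant when $m$ is small. The dither is not needed for either
bound.

\appendix

\section{Toolkit}
\label{app:toolkit}

\begin{description}
\item[(F1) Chernoff bound.]
If $\E e^{\lambda X}\le e^{v\lambda^2/2}$ for all $\lambda\in\R$, then
$\Prob[\abs X>t]\le2e^{-t^2/(2v)}$ for $t>0$. A sum $\sum_j\pm c_j$ with
independent uniform signs satisfies the hypothesis with $v=\sum_jc_j^2$.

\item[(F2) Gaussian integration by parts.]
Let $Z\sim\mathcal N(0,C)$, with $C$ possibly singular. If a smooth function
$\Theta$ and its derivatives of order at most two grow at most exponentially,
then for $t>0$,
\[
  \frac{d}{dt}\,\E\,\Theta(\sqrt t\,Z)
  =\tfrac12\,\E\tr\bigl(C\,\nabla^2\Theta(\sqrt t\,Z)\bigr).
\]

\item[(F3) Log-concavity of $\Phi$.]
The function $\log(2\Phi)$ is concave, so it lies below its tangent at $0$.
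That is, $2\Phi(s)\le\exp(s\sqrt{2/\pi})$ for all $s\in\R$.

\item[(F4) Nets.]
There is a set $\mathcal X$ of at most $5^m$ unit vectors in $\R^m$ such that
$\op A\le4\max_{x\in\mathcal X}x^\top Ax$ for every positive semidefinite $A$.
(Apply a $\frac12$-net of the sphere to $A^{1/2}$;
see~\cite[Corollary~4.2.13 and Lemma~4.4.1]{vershynin}.)
\end{description}

\section{Detailed Proofs}
\label{app:proofs}

\subsection{The Shared Tail Bound}
\label{app:shared}

\begin{lemma}[Sign--linear sums of correlated Gaussians]
\label{lem:gauss}
Let $Z=(Z_1,\dots,Z_m)$ be a Gaussian vector in $\R^{3m}$ with each
$Z_i\sim\mathcal N(0,I_3)$ and with covariance $C\preceq pI_{3m}$. Let
$a,b\in\R^3$ be unit vectors and $f(z):=\ip az\sgn\ip bz$. Then for all
$\lambda\in\R$,
\[
  \E\exp\Bigl(\lambda\sum_{i=1}^m
  \bigl(f(Z_i)-\sqrt{2/\pi}\,\ip ab\bigr)\Bigr)\le e^{pm\lambda^2/2}.
\]
\end{lemma}

\begin{proof}
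Let $G\sim\mathcal N(0,I_3)$.

\medskip\noindent\textbf{Step 1: Reduce to one measurement.}
We show that
\begin{equation}
\label{eq:decouple}
  \E\exp\Bigl(\lambda\sum_{i=1}^m f(Z_i)\Bigr)
  \le\bigl(\E e^{p\lambda f(G)}\bigr)^{m/p}.
\end{equation}
To interpolate between the two sides, define for $0\le t<1$
\[
  U(t,z):=\E e^{p\lambda f(z+\sqrt{1-t}\,G)},\qquad
  F(t,z_1,\dots,z_m):=\frac1p\sum_{i=1}^m\log U(t,z_i),
\]
and let $\Psi(t):=\E e^{F(t,\sqrt tZ)}$. The function $U$ is a Gaussian
convolution, and $\abs{f(z)}\le\norm z_2$. Hence $U$ is smooth, and $U$, $1/U$
and each derivative of $U$ grow at most exponentially in $z$, uniformly for
$t$ in compact subsets of $[0,1)$. The same is then true of $e^F$ and its
derivatives. So $\Psi$ is continuous on $[0,1)$, and on $(0,1)$ we may
differentiate under the expectation and use (F2):
\[
  \Psi'(t)=\E\Bigl[e^F\Bigl(\partial_tF+\tfrac12\tr(C\,\nabla^2F)
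  +\tfrac12\nabla F^\top C\,\nabla F\Bigr)\Bigr],
\]
with everything evaluated at $(t,\sqrt tZ)$. The Hessian $\nabla^2F$ is block
diagonal and the diagonal blocks of $C$ equal $I_3$, so
$\tr(C\,\nabla^2F)=\Delta F$. The heat equation
$\partial_tU+\frac12\Delta U=0$ gives
$\partial_tF+\frac12\Delta F=-\frac p2\norm{\nabla F}_2^2$. Therefore
\[
  \Psi'(t)=\tfrac12\,\E\bigl[e^F\,\nabla F^\top(C-pI_{3m})\nabla F\bigr]\le0 .
\]
The right side of~\eqref{eq:decouple} is $\Psi(0)$. Since $f$ is continuous
off a hyperplane, $F(t,\sqrt tZ)\to\lambda\sum_if(Z_i)$ almost surely as
$t\to1$. Fatou's lemma now gives~\eqref{eq:decouple}.

\medskip\noindent\textbf{Step 2: Compute for one measurement.}
Let $\mu\in\R$. Using the symmetry $G\mapsto-G$, completing the square, and
applying (F3), we get
\[
  \E e^{\mu f(G)}
  =2\,\E\bigl[e^{\mu\ip aG}\one_{\{\ip bG>0\}}\bigr]
  =2e^{\mu^2/2}\,\Phi(\mu\ip ab)
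  \le\exp\Bigl(\frac{\mu^2}2+\mu\sqrt{2/\pi}\,\ip ab\Bigr).
\]
Substitute this into~\eqref{eq:decouple} with $\mu=p\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Let $Z_i:=((Tk)_i,(Tu)_i,\xi_i)$ and $p:=\op M$. The $Z_i$ are linear in
$(g,\xi)$, so they are jointly Gaussian. Since $\widetilde k,\widetilde u$ are
orthonormal and the $h_j$ have entries $\pm1$, \eqref{eq:columns} gives
$Z_i\sim\mathcal N(0,I_3)$. For $x,y\in\R^m$, Cauchy--Schwarz in each summand
gives
\[
  \operatorname{Var}\bigl(\ip x{Tk}+\ip y{Tu}\bigr)
  =\sum_{j=1}^d\bigl(\widetilde k_{\tau(j)}\ip{h_j}x
     +\widetilde u_{\tau(j)}\ip{h_j}y\bigr)^2
  \le x^\top Mx+y^\top My .
\]
The dither is independent of $g$ and has covariance $I_m$, and
$p\ge M_{11}=2$. Thus $(Z_1,\dots,Z_m)$ has covariance at most $pI_{3m}$.

Take $a:=(\rho,\sqrt{1-\rho^2},0)$ and $b:=(1,0,\sigma)/\sqrt{1+\sigma^2}$.
Then $f(Z_i)=(Tq)_i\sgn((Tk)_i+\sigma\xi_i)$ and
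$\ip ab=\rho/\sqrt{1+\sigma^2}$, so
\[
  \hat e(q,k)-\rho=\frac{\sqrt{\pi(1+\sigma^2)/2}}{m}
  \sum_{i=1}^m\bigl(f(Z_i)-\sqrt{2/\pi}\,\ip ab\bigr).
\]
By Lemma~\ref{lem:gauss}, (F1) applies to the sum with $v=pm$, and this is the
claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Each of the $2d$ coordinates of $\widetilde k$ and $\widetilde u$ is a signed
sum as in (F1), with $v=1/d$. Its square exceeds $2L/d$ with probability at
most $2e^{-L}=\delta/(8d)$. Take a union bound.
\end{proof}

\subsection{D-FQJL}

\begin{theorem}[D-FQJL distortion]
\label{thm:d}
Let $q,k\in\R^d$ with $k\ne0$, and let $0<\varepsilon<1$, $0<\delta<1/2$ and
$\sigma\ge0$. If
\[
  \frac{4\pi(1+\sigma^2)}{\varepsilon^2}\log\frac{16d}\delta\,\log\frac4\delta
  \le m\le d,
\]
then
$\Prob\bigl[\abs{\hat e_\sigma(q,k)-\ip qk}>\varepsilon\norm q_2\norm k_2\bigr]
\le\delta$.
\end{theorem}

\begin{proof}
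Normalize as in Section~\ref{sec:shared}. By Lemma~\ref{lem:spread}, except
with probability $\delta/4$ we have
$M\preceq\frac{4L}d\sum_jh_jh_j^\top=4L\,I_m$. In that case
Proposition~\ref{prop:tail} bounds the failure probability by
$2e^{-\log(4/\delta)}=\delta/2$.
\end{proof}

The D-FQJL theorem of~\cite{kn} has the same conclusion under the stronger
hypotheses $\sigma>0$ and
\[
  \frac{144\pi(1+\sigma^2)}{\varepsilon^2}
  \Bigl(1+\frac{2\sqrt{2/\pi}}\sigma\Bigr)^2
  \log\frac{16d}\delta\,\log\frac8\delta\le m\le d .
\]

\subsection{P-FQJL}
\label{app:p}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Fix a unit vector $x\in\R^m$ and put $\beta_j:=\ip{h_j}x^2$. Then
$0\le\beta_j\le m$, and $\sum_j\beta_j=d$ by~\eqref{eq:columns}. Let
\[
  Q:=x^\top Mx=\sum_{j=1}^d\beta_j\,w_{\tau(j)},\qquad R:=\frac{4Lm}d .
\]
Swapping $\tau(j)$ and $\tau(j')$ preserves the law of $\tau$, and it changes
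$Q$ in absolute value by
$\abs{\beta_j-\beta_{j'}}\,\abs{w_{\tau(j)}-w_{\tau(j')}}\le R$. Hence, for
all $j,j'\in[d]$ and $t>0$,
\[
  \E\bigl[w_{\tau(j)}\one_{\{Q\ge t\}}\bigr]
  \le\E\bigl[w_{\tau(j')}\one_{\{Q\ge t-R\}}\bigr].
\]
The weights sum to $2$, so the average of the right side over $j'$ is
$\frac2d\,\Prob[Q\ge t-R]$. Multiplying by $\beta_j$ and summing over $j$
gives
\begin{equation}
\label{eq:recursion}
  t\,\Prob[Q\ge t]\le\E\bigl[Q\one_{\{Q\ge t\}}\bigr]\le2\,\Prob[Q\ge t-R].
\end{equation}
Beyond $2e$, each step of length $R$ therefore divides the tail by at least
$e$, and so $\Prob[Q\ge2e+3mR]\le e^{-3m}$. Take a union bound over the set
$\mathcal X$ of (F4). Except with probability $5^me^{-3m}\le e^{-m}$,
\[
  \op M\le4(2e+3mR)\le22+\frac{48Lm^2}d .\qedhere
\]
\end{proof}

\begin{theorem}[P-FQJL distortion]
\label{thm:p}
Let $q,k\in\R^d$ with $k\ne0$, and let $0<\varepsilon<1$ and $0<\delta<1/2$.
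If
\begin{equation}
\label{eq:p-range}
  \frac{80}{\varepsilon^2}\log\frac4\delta\le m\le
  \frac{\varepsilon^2d}{1200\log(16d/\delta)\log(4/\delta)},
\end{equation}
then
$\Prob\bigl[\abs{\hat e_\Pi(q,k)-\ip qk}>\varepsilon\norm q_2\norm k_2\bigr]
\le\delta$.
\end{theorem}

\begin{proof}
Normalize as in Section~\ref{sec:shared} and put $\ell:=\log(4/\delta)$, so
that $m\ge\ell$. By Lemmas~\ref{lem:spread} and~\ref{lem:perm}, except with
probability $\delta/4+e^{-m}\le\delta/2$ we have
\[
  \frac{\op M}m\le\frac{22}m+\frac{48Lm}d
  \le\Bigl(\frac{22}{80}+\frac{48}{1200}\Bigr)\frac{\varepsilon^2}\ell
  =0.315\,\frac{\varepsilon^2}\ell<\frac{\varepsilon^2}{\pi\ell}.
\]
In that case Proposition~\ref{prop:tail}, with $\sigma=0$, bounds the failure
probability by $2e^{-\ell}=\delta/2$.
\end{proof}

The P-FQJL theorem of~\cite{kn} is stated for an error of $20\varepsilon<1$.
If that error is renamed $\varepsilon$, its hypothesis reads
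\[
  \frac{80}{\varepsilon^2}\log\frac d\delta\le m\le
  \frac{\varepsilon^2d}
  {400(24+12\sqrt2)\log(32d/\delta)\log(16d\varepsilon^2/\delta)} .
\]
Since $m\le d$, the lower bound forces $d\ge d\varepsilon^2\ge80\log2>4$. Both
$\log(d/\delta)$ and $\log(16d\varepsilon^2/\delta)$ are then at least
$\log(4/\delta)$, so~\eqref{eq:p-range} holds. Thus Theorem~\ref{thm:p}
contains their theorem. (The replacement of $\log(d/\delta)$ by
$O(\log(1/\delta))$ in the lower bound can also be read off from their proof.)

\subsection{Key-Cache Distortion}
\label{app:cache}

\begin{proof}[Proof of Corollary~\ref{cor:cache}]
A zero key is given the exact estimate $0$. By a union bound over the other
keys, with probability at least $1-\delta$ all logits are estimated to within
$\varepsilon r^2/\sqrt d=\eta/4$. Then
$\widehat{\operatorname{score}}_j/\operatorname{score}_j$ lies in
$[e^{-\eta/2},e^{\eta/2}]\subseteq[1-\eta,1+\eta]$ for every $j$.
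\end{proof}

\end{document}
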